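\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\mar}{\operatorname{mar}}

\title{The Exact Price of Adaptive Sampling\\ under Sub-exponential Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
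Zhou, Lei and Kab\'an analyze pairwise learning with data-adaptive sampling through a PAC-Bayes lemma. It says that if the uniform stability of an algorithm is sub-exponential at scale $n^{-1/2}$ under a prior sampling scheme, then each nat of KL divergence from that prior adds $\widetilde O(n^{-1/2})$ to the generalization gap. We determine the best possible result of this kind, up to universal constants, for every stability tail, divergence budget and confidence level. Under sub-exponential stability a nat costs $\Theta(n^{-1/4})$, so the lemma is false as stated. Pairwise stochastic gradient descent ascent (SGDA) attains this price, with the uniform prior and a bounded, Lipschitz, smooth, convex-concave loss. We also find the exact rate for R\'enyi divergences of all orders above one. Finally, we show that a second stability property restores the price $\widetilde O(n^{-1/2})$. This gives valid proofs of their bounds for stochastic gradient descent (SGD) and SGDA.
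\end{abstract}

\section{Introduction}

Stochastic optimizers often choose their examples in a way that depends on the data, as in importance sampling \citep{zhao}. In pairwise problems such as ranking and metric learning, they choose among the $n(n-1)$ pairs formed from $n$ examples. The usual stability analysis runs the optimizer with the same indices on two neighboring datasets, so it does not cover such schemes.

\citet{london} proposed to treat the index sequence $\phi$ as the random variable of a PAC-Bayes bound. Uniform sampling is the prior $\PP$, and the adaptive scheme is the posterior $\Q$. \citet{zhou23,zhou25} developed this idea under a mild hypothesis: the uniform stability $\beta_\phi$ is at most $c_1+c_2\log(1/\delta)$ with $\PP$-probability $1-\delta$. For a pairwise loss in $[0,M]$, Lemma 4.1 of \citet{zhou25} states that, with probability $1-\delta$, the generalization gap $G$ satisfies
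\begin{equation}\label{eq:claim}
\E_\Q G\lesssim\Big(\KL(\Q\|\PP)+\log\frac1\delta\Big)\max\Big\{c_1\log n+c_2\log^2n,\ \frac M{\sqrt n}\Big\}
\end{equation}
for all $\Q$, whenever $\delta<1/n$. All their generalization bounds are derived from it.

We ask for the smallest valid right-hand side in \eqref{eq:claim}. The best coefficient turns out to be of order
\begin{equation}\label{eq:true}
\max\Big\{c_1+c_2\log n,\ \sqrt{Mc_2},\ \frac M{\sqrt n}\Big\},
\end{equation}
truncated at $M$. One logarithm can be saved, but the new term $\sqrt{Mc_2}$ is unavoidable. For $M=1$ and $c_1=c_2=n^{-1/2}$ it equals $n^{-1/4}$.

This term has a simple source. On an event of prior probability $e^{-u}$, the stability may be as poor as $c_2u$. We show that on a further $e^{-u}$ fraction of that event, the gap can be of order $c_2u^2$, and that this happens for almost every dataset. One nat lets the posterior put mass of order $1/u$ there. The resulting gap $c_2u$ grows until $c_2u^2$ reaches $M$.

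Our contributions are as follows; Table~\ref{tab} shows the resulting rates.
\begin{itemize}
\item We prove matching upper and lower bounds for an arbitrary tail of $\beta_\phi$, with no logarithmic slack. For sub-exponential tails we do the same for every R\'enyi divergence of order above one.
\item We attain the new term with pairwise SGDA under the uniform prior. The loss meets all the assumptions of \citet{zhou25}, and $c_1,c_2$ have the same order as for smooth convex SGD.
\item We show that a bound of the form \eqref{eq:claim} does hold when the algorithm is also stable under changes to the sampled sequence. The dependence on $\KL$ must still be linear.
\end{itemize}

Section~\ref{sec:rel} discusses earlier work, Section~\ref{sec:pre} fixes notation, and Section~\ref{sec:main} states the results. The proofs follow the conclusions.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|l|}\hline
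Stability at scale $n^{-1/2}$ & Divergence & Worst-case gap & Result\\\hline
Bounded & KL & $Kn^{-1/2}$ & Thm.~\ref{thm:general}\\
Sub-Gaussian & KL & $Kn^{-1/3}$ & Thm.~\ref{thm:general}\\
Sub-exponential & KL & $Kn^{-1/4}$ & Thms.~\ref{thm:renyi}, \ref{thm:sgda}\\
Sub-exponential & R\'enyi, order $\ge2$ & $K^2n^{-1/2}$ & Thm.~\ref{thm:renyi}\\
Sequence stability, $n$ steps & KL & $Kn^{-1/2}$ & Thm.~\ref{thm:repair}\\\hline
\end{tabular}
\caption{Worst-case gap over posteriors with divergence at most $K\ge4$, for $M=1$ and constant confidence. Each entry is both an upper and a lower bound. Logarithmic factors and truncation at $1$ are omitted.}
\label{tab}
\end{table}

\section{Related Work}\label{sec:rel}

\textbf{Adaptive Sampling and PAC-Bayes}. The bounds of \citet{london} for SGD use stability with respect to both the data and the indices. \citet{zhou23} introduced sub-exponential stability, and \citet{zhou25} extended the analysis to pairwise losses. The latter paper also has a journal version \citep{zhou25j}; our statement numbers and comments refer to the preprint. The proof of \eqref{eq:claim} discards an event of prior probability $1/n$. This leaves a remainder
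\begin{equation}\label{eq:rem}
Mn^{-5/6}\big(\E_\PP[(d\Q/d\PP)^6]\big)^{1/6},
\end{equation}
which is then dropped as negligible. That is the step that fails. We do not contradict the bound with \eqref{eq:rem} retained, but that bound is vacuous once the R\'enyi divergence of order six exceeds $\log n$. We know of no earlier lower bound on the divergence term under sub-exponential stability.

\textbf{Tails of Uniformly Stable Algorithms}. Uniform stability is due to \citet{be}. Nearly optimal tail bounds were proved by \citet{fv} and \citet{bkz}, and by \citet{lei20} for pairwise losses. \citet{ncn} removed the last logarithm, and our upper bounds use their inequality. \citet{dew} showed that a deterministic $\gamma$-stable algorithm with bounded loss can have a gap of order $\gamma\log(1/\delta)$ on a $\delta$ fraction of datasets. We borrow from that work the idea of applying a ramp to a single extreme feature. We need the rare event to concern the algorithm's randomness, for a typical dataset. We obtain this from the noisy-maximum form of the exponential mechanism \citep{mt}, using the winning margin as a distance to instability in the spirit of \citet{dl}.

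\textbf{Lower Bounds for Gradient Methods}. Storing the sample in the iterate and decoding it later is a known device in convex lower bounds \citep{ssk,bl}. \citet{fo} observed that bilinear losses make gradient descent ascent expand exponentially. Our SGDA example uses both ideas. Its additional requirement is that the algorithm remain sub-exponentially stable, which is a condition on every dataset.

\section{Preliminaries}\label{sec:pre}

\subsection{Pairwise Learning}
Let $S=(z_1,\dots,z_n)$, $n\ge3$, be drawn i.i.d.\ from a distribution $\mathcal D$ on $\Z$. An algorithm maps $S$ and a hyperparameter $\phi$ to a model $A(S;\phi)$. The loss $\ell(\bw;z,\tilde z)$ takes values in $[0,M]$, where $M>0$. The generalization gap is
\[
G=G(S,\phi)=\E_{z,\tilde z\sim\mathcal D}\,\ell(A(S;\phi);z,\tilde z)-\frac1{n(n-1)}\sum_{i\ne j}\ell(A(S;\phi);z_i,z_j).
\]
For minimax problems the model is a pair $(\bw,\bv)$, and the definition is the same. All maps are assumed measurable. The symbols $c,C,n_0$ denote positive universal constants, and $\lesssim,\gtrsim,\asymp$ hide such constants. We write $x_+=\max\{x,0\}$.

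\subsection{Priors, Posteriors and Divergences}
The prior $\PP$ is a fixed distribution of $\phi$. A posterior $\Q\ll\PP$ may depend on $S$. For $s>0$, the R\'enyi divergence of order $1+s$ is
\[
D_{1+s}(\Q\|\PP)=\frac1s\log\E_\Q\big[(d\Q/d\PP)^s\big].
\]
It is nondecreasing in $s$, with limits $D_1=\KL$ and $D_\infty=\log\operatorname{ess\,sup}d\Q/d\PP$. Under the \emph{uniform prior}, $\phi=((i_t,j_t))_{t\le T}$ consists of independent, uniformly distributed ordered pairs of distinct indices in $[n]$.

We write $K$ for a bound on the divergence, and set
\[
\lambda=\log(1/\delta),\qquad p=K+\lambda.
\]

\subsection{Stability Profiles}
Let $\beta_\phi$ be the supremum of $|\ell(A(S;\phi);z,\tilde z)-\ell(A(S';\phi);z,\tilde z)|$ over all $z,\tilde z$ and all $S,S'\in\Z^n$ that differ in one entry.

\begin{definition}[Stability profile]
Let $B:[1,\infty)\to[0,\infty)$ be nondecreasing. An algorithm has \emph{profile} $B$ under $\PP$ if $\PP(\beta_\phi>B(u))\le e^{-u}$ for all $u\ge1$.
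\end{definition}

\begin{assumption}[Sub-exponential stability; \citealp{zhou23}]\label{ass:se}
The numbers $c_1,c_2>0$ satisfy $\PP(\beta_\phi>c_1+c_2u)\le e^{-u}$ for all $u\ge\log n$.
\end{assumption}

This assumption is equivalent to having the profile
\begin{equation}\label{eq:profile}
B(u)=c_1+c_2\max\{u,\log n\}\asymp b+c_2u,\qquad\text{where } b:=c_1+c_2\log n.
\end{equation}

\section{Main Results}\label{sec:main}

We begin with the worst-case gap for a general profile. Define
\[
\Psi_B(K,\delta)=M\min\Big\{1,\sqrt{\frac pn}\Big\}+\sup_{u\ge K}\frac Ku\min\big\{M,(u+\lambda)B(u)\big\}.
\]

\begin{theorem}[Exact rate for every profile]\label{thm:general}
Let $B$ be a profile and $\delta\in(0,e^{-4}]$.
\begin{itemize}
\item[1)] For every algorithm with profile $B$, with probability at least $1-\delta$ over $S$,
\[
\E_\Q|G|\lesssim\Psi_B(K,\delta)\quad\text{for all $K\ge4$ and all $\Q$ with }\KL(\Q\|\PP)\le K.
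\]
\item[2)] For all $n\ge n_0$ and $K\ge4$, there are a distribution, a loss in $[0,M]$, a prior and an algorithm with profile $B$ such that, with probability greater than $\delta$, some $\Q$ with $\KL(\Q\|\PP)\le K$ has $\E_\Q G\gtrsim\Psi_B(K,\delta)$.
\end{itemize}
\end{theorem}

\begin{corollary}[Best linear bound]\label{cor:linear}
Let $n\ge n_0$. Consider the least $\gamma$ such that, for every algorithm with profile $B$ and every $\delta\le e^{-4}$, with probability at least $1-\delta$ all $\Q$ satisfy $\E_\Q G\le\gamma(\KL(\Q\|\PP)+\lambda)$. Then
\[
\gamma\asymp\gamma_B+\frac M{\sqrt n},\qquad\text{where }\gamma_B:=\sup_{u\ge4}\min\{M/u,B(u)\}.
\]
For the profile \eqref{eq:profile}, $\gamma_B\asymp\min\{M,b+\sqrt{Mc_2}\}$, which gives \eqref{eq:true}.
\end{corollary}

\begin{remark}
The price of a nat is set where $B(u)$ crosses $M/u$. For $M=1$ and $B(u)=u^\theta/\sqrt n$ with fixed $\theta>0$, it is of order $n^{-1/(2+2\theta)}$. Hence no tail of this form yields the rate $\widetilde O(n^{-1/2})$. That rate requires $\beta_\phi=\widetilde O(n^{-1/2})$ outside an event of prior probability $e^{-\widetilde\Omega(\sqrt n)}$.
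\end{remark}

\subsection{Sub-exponential Stability and R\'enyi Divergences}
The remainder \eqref{eq:rem} suggests using a stronger divergence. The next result shows exactly how much this helps. For $s\in[0,\infty]$, with the convention $c_2/0=\infty$, put
\[
\Psi^{(s)}(K,\delta)=\min\Big\{M,\ M\sqrt{\frac pn}+(b+c_2K)p+K\min\Big\{\frac{c_2}s,\sqrt{Mc_2}\Big\}\Big\}.
\]

\begin{theorem}[Exact rate for every order]\label{thm:renyi}
For the profile \eqref{eq:profile} and every $s\in[0,\infty]$, both parts of Theorem~\ref{thm:general} hold with $D_{1+s}$ in place of $\KL$ and $\Psi^{(s)}$ in place of $\Psi_B$. The constants do not depend on $s$.
\end{theorem}

Thus the remainder \eqref{eq:rem}, which is exponential in $D_6$, can be replaced by a term quadratic in $D_6$. For $M=1$ and $c_1=c_2=n^{-1/2}$, this extends the range of nonvacuous budgets from order $\log n$ to order $n^{1/4}$. The quadratic term is necessary even for $D_\infty$.

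\subsection{A Lower Bound for SGDA}
Pairwise SGDA with step size $\eta$ performs, for $t=1,\dots,T$, the updates
\[
\bw_{t+1}=\bw_t-\eta\nabla_\bw\ell(\bw_t,\bv_t;z_{i_t},z_{j_t}),\qquad
\bv_{t+1}=\bv_t+\eta\nabla_\bv\ell(\bw_t,\bv_t;z_{i_t},z_{j_t}),
\]
and returns its last iterate. We call $\ell$ $L$-Lipschitz if both partial gradients have norm at most $L$, and $\alpha$-smooth if its full gradient is $\alpha$-Lipschitz. SGDA sees $\phi$ only through the sampled examples, yet it attains the new term.

\begin{theorem}[Lower bound for pairwise SGDA]\label{thm:sgda}
Let $T\ge n\ge n_0$, $n^{-1}\le\eta\le n^{-1/4}$ and $\eta^2T\ge40\log T$. There are a distribution, Euclidean balls $\mathcal W,\mathcal V$ of radius $2$, an initial point, and a convex-concave, $4$-Lipschitz, $2$-smooth loss on $\mathcal W\times\mathcal V$ with values in $[0,12]$, such that SGDA stays in $\mathcal W\times\mathcal V$ for all $S$ and $\phi$. Under the uniform prior, the following hold.
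\begin{itemize}
\item[1)] Assumption~\ref{ass:se} holds with $c_1=C\eta T/n$ and $c_2=C\eta$.
\item[2)] With probability at least $1-1/n$ over $S$, for every $K\ge1$ there is a $\Q$ with
\[
\KL(\Q\|\PP)\le K\quad\text{and}\quad\E_\Q G\gtrsim\min\{1,K\sqrt\eta\}.
\]
For the same $S$, there is a $\Q$ with $D_\infty(\Q\|\PP)\lesssim\eta^{-1/2}$ under which $G\ge1/400$ almost surely.
\end{itemize}
\end{theorem}

\begin{remark}
Take $T=n$, $\eta=\sqrt{40\log(n)/n}$ and $\delta=1/(2n)$. For $\KL\le1$, inequality \eqref{eq:claim} would give $O(n^{-1/2}\log^{7/2}n)$, while the gap is $\Omega(n^{-1/4})$. For the second posterior it would give $\widetilde O(n^{-1/4})$, while the gap is a constant. Our loss does not depend on $\tilde z$, so the example covers pointwise SGDA as well.
\end{remark}

\subsection{Generalization of SGD and SGDA under Sequence Stability}
The theorems that \citet{zhou25} deduce from \eqref{eq:claim} can be proved another way. We use an affine version of the hyperparameter stability of \citet{london}.

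\begin{assumption}[Sequence stability]\label{ass:seq}
We have $A(S;\phi)=F(\zeta)$, where $\zeta_t=(z_{i_t},z_{j_t})$. For all $\zeta,\zeta'\in(\Z^2)^T$ and all $z,\tilde z$,
\[
|\ell(F(\zeta);z,\tilde z)-\ell(F(\zeta');z,\tilde z)|\le\rho_0+\rho\,|\{t:\zeta_t\ne\zeta'_t\}|.
\]
\end{assumption}

\begin{theorem}[Rate under sequence stability]\label{thm:repair}
Let $\PP$ be the uniform prior.
\begin{itemize}
\item[1)] Let Assumption~\ref{ass:seq} hold and $\delta\le e^{-4}$. With probability at least $1-\delta$, for all $K\ge4$ and all $\Q$ with $\KL(\Q\|\PP)\le K$,
\[
\E_\Q|G|\lesssim\Big(\rho_0+\rho\Big(\frac Tn+\log n\Big)\Big)p+M\sqrt{\frac pn}.
\]
\item[2)] Let $T=n\ge n_0$, $M=1$, $\rho_0=0$ and $2n^{-1/2}\le\rho\le n^{-1/8}$. There is a problem satisfying Assumption~\ref{ass:seq} such that, with probability at least $1-1/n$, for every $K\ge1$ some $\Q$ with $\KL(\Q\|\PP)\le K$ has $\E_\Q G\gtrsim\min\{1,\rho K\}$.
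\end{itemize}
\end{theorem}

\begin{remark}
Compare two runs of SGD on a convex $L$-Lipschitz loss, or of SGDA on a convex-concave one. A step on different pairs increases their distance by at most $3L\eta$. A step on the same pair increases the squared distance by at most $8L^2\eta^2$. If the loss is $\alpha$-smooth, such a step is nonexpansive for SGD with $\eta\le2/\alpha$, and it multiplies the squared distance by at most $1+\alpha^2\eta^2$ for SGDA \citep{hrs,lei21}. Up to constants, Assumption~\ref{ass:seq} therefore holds in these three cases with
\[
(\rho_0,\rho)=(L^2\eta\sqrt T,\ L^2\eta),\qquad(0,\ L^2\eta),\qquad(0,\ L^2\eta e^{\alpha^2\eta^2T/2}).
\]
For $\delta\le e^{-4}$, part 1) then gives Theorems 4.3 and 4.6 of \citet{zhou25}, with at least one logarithm fewer. Here we read the factor $L$ in their Theorem 4.3 as $L^2$, in agreement with their stability lemma.
\end{remark}

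\section*{Conclusions}
The tail of $\beta_\phi$ under the prior determines the worst-case cost of adaptive sampling up to constants. The relevant part of that tail lies at probability about $e^{-M/\gamma_B}$, which is typically far below $1/n$. Verifying sub-exponential stability for a new optimizer thus guarantees only the price \eqref{eq:true}. A better price needs more information, such as sequence stability. Our examples use adversarial posteriors and exponential dimension, and we leave open whether the SGDA example exists in polynomial dimension.

\appendix
\section*{Appendix: Proof of the General Bounds}
\setcounter{section}{1}\setcounter{theorem}{0}\setcounter{equation}{0}

\subsection*{Upper Bounds}
We use the Donsker--Varadhan inequality
\begin{equation}\label{eq:dv}
\E_\Q f\le\KL(\Q\|\PP)+\log\E_\PP e^f
\end{equation}
and the following moment bound. The lower bounds do not depend on this bound.

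\begin{lemma}[Corollary 1 of \citealp{ncn}]\label{lem:ncn}
Consider a $\gamma$-uniformly stable algorithm on $k$ i.i.d.\ examples, with a pointwise loss in $[0,M]$. For every $y\ge2$, its generalization gap has $L_y$-norm at most $33y\gamma+M\sqrt{2y/k}$.
\end{lemma}

\begin{lemma}\label{lem:moment}
For every fixed $\phi$ and $y\ge2$, we have $\|G(\cdot,\phi)\|_{L_y}\le66y\beta_\phi+3M\sqrt{y/n}$.
\end{lemma}
\begin{proof}
Let $k=\lfloor n/2\rfloor\ge n/3$. By the representation of \citet{hoeffding}, the empirical risk of $\bw$ is the average, over permutations $\pi$ of $[n]$, of $k^{-1}\sum_{i\le k}\ell(\bw;z_{\pi(i)},z_{\pi(k+i)})$. Fix $\pi$, and condition on the unused example if $n$ is odd. The $k$ pairs are i.i.d., and the algorithm is $2\beta_\phi$-stable as a function of them. Apply Lemma~\ref{lem:ncn}, and then Minkowski's inequality to the average over $\pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}, 1)]
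Let $U(\phi)$ be the least integer $u\ge1$ with $\beta_\phi\le B(u)$. Then
\[
\E_\PP e^{U/2}\le\sum_{u\ge1}e^{u/2}e^{-(u-1)}\le5.
\]
Let $Y(S,\phi)$ be the least $y\ge2$ with $|G|\le e(66y\beta_\phi+3M\sqrt{y/n})$. Lemma~\ref{lem:moment} and Markov's inequality give $\Pr_S(Y>y)\le e^{-y}$ for $y\ge2$. Hence $\E_Se^{Y/2}\le e+e^{-1}\le4$ for every $\phi$. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$ over $S$,
\[
\E_\PP e^{(Y-2\lambda)/2}\le4.
\]
This event depends on neither $K$ nor $\Q$. On it, $V:=\max\{K,U,Y-2\lambda\}$ satisfies
\begin{equation}\label{eq:V}
\E_\PP e^{V/2}\le e^{K/2}+9\le e^K,\qquad\text{and so}\qquad\E_\Q V\le4K
\end{equation}
by \eqref{eq:dv}. Since $\beta_\phi\le B(V)$, $Y\le V+2\lambda$ and $|G|\le M$, we have
\begin{equation}\label{eq:GV}
|G|\lesssim\min\{M,(V+\lambda)B(V)\}+M\min\big\{1,\sqrt{(V+\lambda)/n}\big\}.
\end{equation}
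As $V\ge K$, the first term is at most $V/K$ times the supremum in $\Psi_B$. The second term is concave and nondecreasing in $V$. Taking $\E_\Q$ and using \eqref{eq:V} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:renyi}, upper bound]
For $u\ge K$,
\[
\frac Ku\min\{M,(u+\lambda)(b+c_2u)\}\le bp+c_2K\lambda+K\min\Big\{\frac Mu,c_2u\Big\}\le bp+c_2K\lambda+K\sqrt{Mc_2}.
\]
Since $\KL\le D_{1+s}$, Theorem~\ref{thm:general} gives the bound with the term $K\sqrt{Mc_2}$ for every $s$. It remains to prove it with $Kc_2/s$ for $0<s<\infty$. The case $s=\infty$ then follows from $s=1$.

Work on the same event as above. Let $\Lambda=\log(d\Q/d\PP)$ and $Z=\Lambda-K$. Then $\E_\Q e^{sZ}\le1$ and $\E_\Q Z\ge-K$. The inequality $x_+^2/2\le e^x-1-x$ gives $\E_\Q Z_+^2\le2K/s$. Next, $Z':=V-2\Lambda-2K$ has $\E_\Q e^{Z'/2}\le1$ by \eqref{eq:V}, so $\E_\Q(Z'_+)^2\le8$. Since $0\le V\le4K+2Z_++Z'_+$, we get $\E_\Q V^2\lesssim K^2+K/s$. Therefore
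\[
\E_\Q[(V+\lambda)(b+c_2V)]\lesssim(b+c_2K)p+Kc_2/s,
\]
and \eqref{eq:GV} gives the claim.
\end{proof}

\subsection*{Lower Bounds}
All our examples have $n\ge n_0$ and use the uniform distribution on $\Z=[N]$, where $N=2n^3$. Call $S$ \emph{regular} if its entries are distinct and each parity occurs at least $n/3$ times. This has probability at least $1-1/(4n)-2e^{-n/18}\ge1-1/n$. We identify a regular sample with its set of entries.

For regular $S$ and $H\subseteq\Z$, the gap of the loss $\I[z\notin H]$ is
\[
\Delta(S,H)=|H\cap S|/n-|H|/N.
\]
Call $H$ \emph{bad for $S$} if $\Delta(S,H)\ge1/100$ and $1/5\le|H\cap S|/n\le4/5$.

The first lemma selects a bad set in a stable way. Let $\omega=(\omega_H)_{H\subseteq\Z}$ be independent standard exponential variables. Given $X\subseteq\Z$, assign to $H$ the score $|H\cap X|-\log_3\omega_H$. The \emph{margin} $\mar_H(X,\omega)$ is the score of $H$ minus the largest score of any other set.

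\begin{lemma}[Stable selection]\label{lem:race}
\leavevmode
\begin{itemize}
\item[a)] At most one set has a positive margin.
\item[b)] If $|X\setminus X'|\le1$ and $|X'\setminus X|\le1$, then $|\mar_H(X,\omega)-\mar_H(X',\omega)|\le2$.
\item[c)] Let $S$ be regular, $X\subseteq S$, $|X|\ge n/10$ and $t>0$. With probability at least $3^{-t}/2$ over $\omega$, some $H$ that is bad for $S$ has $\mar_H(X,\omega)\ge t$.
\end{itemize}
\end{lemma}
\begin{proof}
Part a) is immediate, and b) holds because each score changes by at most $1$.

For c), the variables $3^{-\text{score}}$ are independent exponentials with rates $3^{|H\cap X|}$. Hence
\[
\Pr(\mar_H\ge t)=\frac{3^{|H\cap X|-t}}{3^{|H\cap X|-t}+\sum_{H'\ne H}3^{|H'\cap X|}}\ge3^{-t}\pi_X(H),
\]
where $\pi_X$ is the probability distribution proportional to $3^{|H\cap X|}$. These events are disjoint, so it suffices to show that the bad sets have $\pi_X$-mass at least $1/2$.

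Under $\pi_X$, points belong to $H$ independently, with probability $3/4$ inside $X$ and $1/2$ outside. So $|H\cap S|/n$ has mean in $[0.525,0.75]$, and $|H|/N$ has mean at most $1/2+n/(4N)$. Both have variance at most $1/n$. Chebyshev's inequality completes the proof.
\end{proof}

For the rest of this subsection, models are vectors $\bw\in[0,M]^\Z$ and the loss is
\begin{equation}\label{eq:linloss}
\ell(\bw;z,\tilde z)=(w_z+w_{\tilde z})/2.
\end{equation}

\begin{lemma}[Two hard families]\label{lem:fam}
Let $y\ge2$ and $\gamma\ge0$. There are two algorithms, each using a random seed independent of $S$, with the following properties.
\begin{itemize}
\item[a)] The first is $\gamma$-stable for every seed. For every regular $S$, its gap is at least $c\min\{M,\gamma y\}$ with probability at least $e^{-y}$ over the seed.
\item[b)] The second ignores $S$. For every regular $S$, its gap is at least $cM\min\{1,\sqrt{y/n}\}$ with probability at least $e^{-y}$ over the seed.
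\end{itemize}
In each case, some fixed seed attains the stated gap with probability greater than $e^{-2y}$ over $S$.
\end{lemma}
\begin{proof}
For a), let $X$ be the set of entries of $S$, and output
\[
w_z=\max_{H\not\ni z}\min\big\{M,\tfrac\gamma2\mar_H(X,\omega)_+\big\}.
\]
This is $\gamma$-stable by Lemma~\ref{lem:race} b). With probability at least $3^{-y/2}/2\ge e^{-y}$, some bad $H$ has margin at least $y/2$. In that case $w_z=a\,\I[z\notin H]$ with $a\ge\min\{M,\gamma y/4\}$, and the gap is at least $a/100$.

For b), output $w_z=M\,\I[z\notin H]$ for a uniformly random set $H$. We have
\[
\Delta(S,H)=\Big(\frac1n-\frac1N\Big)\Big(|H\cap S|-\frac n2\Big)+\frac1N\Big(\frac{N-n}2-|H\setminus S|\Big).
\]
The second term is symmetric and independent of the first, so it is nonnegative with probability at least $1/2$. For the first term we use the standard bound
\[
\Pr\big(\mathrm{Bin}(n,\tfrac12)\ge n/2+c\sqrt{n\min\{t,n\}}\big)\ge e^{-t}\qquad(t\ge1,\ n\ge n_0).
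\]
It follows from the central limit theorem for bounded $t$, and from \citet{ms} for large $t$. Take $t=y/2$ and note that $e^{-y/2}/2\ge e^{-y}$.

The last claim follows from Fubini's theorem, since $(1-1/n)e^{-y}>e^{-2y}$.
\end{proof}

\begin{lemma}[Posteriors on a rare event]\label{lem:mix}
Fix $S$ and $a\ge0$. Let $E\subseteq\Omega$ be events with $\PP(\Omega)\le e^{-2}$ and $\PP(E)\ge e^{-y}$. Suppose that $G=0$ outside $\Omega$ and $G\ge a$ on $E$. Then for every $K\ge1$ there is a $\Q$ with
\[
\E_\Q G\ge a\min\{1,K/(4y)\}\qquad\text{and}\qquad D_{1+s}(\Q\|\PP)\le K\quad\text{for }0\le s\le1/y.
\]
Moreover, $D_\infty(\PP(\cdot\mid E)\|\PP)\le y$.
\end{lemma}
\begin{proof}
Take $\Q=(1-\epsilon)\PP(\cdot\mid\Omega^c)+\epsilon\PP(\cdot\mid E)$ with $\epsilon=\min\{1,K/(4y)\}$. Then $\E_\Q G\ge\epsilon a$. The log-density $\Lambda$ of $\Q$ is at most $y$ on $E$ and at most $1/4$ on $\Omega^c$. Note that $y\ge2$, and that $e^x-1\le2x$ on $[0,1]$. For $0<s\le1/y$ we therefore have
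\[
D_{1+s}(\Q\|\PP)\le s^{-1}\E_\Q[e^{s\Lambda}-1]\le1/2+2\epsilon y\le K.
\]
The case $s=0$ follows by monotonicity, and the last claim is immediate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}, 2)]
It suffices to attain each of the quantities
\begin{equation}\label{eq:four}
M\min\Big\{1,\sqrt{\tfrac Kn}\Big\},\quad M\min\Big\{1,\sqrt{\tfrac\lambda n}\Big\},\quad\frac Ku\min\{M,uB(u)\},\quad\frac Ku\min\{M,\lambda B(u)\}
\end{equation}
up to a constant, where $u\ge K$ achieves at least half of the supremum in $\Psi_B$.

For the first, use Lemma~\ref{lem:fam} b) with $y=K$. Let $\phi$ be the seed, and let $\Q$ be the prior conditioned on the event in that lemma. For the second, use a fixed seed with $y=\lambda/2$, and take $\Q=\PP$. In both cases $\beta_\phi=0$ and $D_\infty(\Q\|\PP)\le K$.

For the other two, let $\phi$ consist of a seed and an independent coin. Let $\Omega$ be the event that the coin lands heads, and set $\PP(\Omega)=e^{-u}$. Outside $\Omega$ the algorithm outputs $0$. On $\Omega$ it runs the algorithm of Lemma~\ref{lem:fam} a) with $\gamma=B(u)$. It has profile $B$, because $\PP(\beta_\phi>B(u'))$ is at most $e^{-u}\le e^{-u'}$ for $u'<u$, and is zero for $u'\ge u$. We use two versions.
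\begin{itemize}
\item Take a random seed and $y=u$. For every regular $S$, there is an event $E\subseteq\Omega$ with $\PP(E)\ge e^{-2u}$ on which $G\gtrsim\min\{M,uB(u)\}$.
\item Take a fixed seed and $y=\lambda/2$. With probability greater than $\delta$ over $S$, we have $G\gtrsim\min\{M,\lambda B(u)\}$ on $E=\Omega$.
\end{itemize}
Lemma~\ref{lem:mix}, applied with $\PP(E)\ge e^{-2u}$, gives the last two quantities in \eqref{eq:four}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:renyi}, lower bound]
We attain each term of $\Psi^{(s)}$, truncated at $M$. The first two constructions above have $D_\infty\le K$, and they give $M\sqrt{p/n}$.

The two constructions with a coin are valid for every $u\ge2$. Taking $u=K/2$ and $\Q=\PP(\cdot\mid E)$ gives $D_\infty\le K$ and the term $pB(K/2)\gtrsim(b+c_2K)p$.

Finally, let $u=\min\{1/(2s),\sqrt{M/c_2}\}$, so that the last term of $\Psi^{(s)}$ is at most $2Kc_2u$. If $u\le K$, it is dominated by the previous term. Otherwise use the construction with a coin and a random seed. Since $s\le1/(2u)$, Lemma~\ref{lem:mix} gives $D_{1+s}\le K$ and $\E_\Q G\gtrsim(K/u)\min\{M,c_2u^2\}=Kc_2u$.
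\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
For $u\ge K\ge4$ we have $\min\{M,(u+\lambda)B(u)\}\le(u+\lambda)\gamma_B$. Hence $\Psi_B\le p(\gamma_B+M/\sqrt n)$, and $K=\max\{4,\KL(\Q\|\PP)\}$ gives the upper bound. The lower bound is Theorem~\ref{thm:general}, 2) with $K=\lambda=4$. For the profile \eqref{eq:profile}, use $\min\{M/u,b+c_2u\}\le b+\sqrt{Mc_2}$ in one direction, and the choices $u=4$ and $u=\max\{4,\sqrt{M/c_2}\}$ in the other.
\end{proof}

\section*{Proofs for the Applications}
\setcounter{section}{2}\setcounter{theorem}{0}\setcounter{equation}{0}

From now on $\PP$ is the uniform prior, so $i_1,i_2,\dots$ are independent and uniform on $[n]$.

\subsection*{Stable Selection from the Sampled Examples}
An optimizer has no separate coin or seed. We replace the coin by the event that the first indices have unusually few repeats. We read the seed from the parities of the first examples, through an error-correcting code.

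\begin{lemma}\label{lem:g}
Let $n\ge n_0$, and let $u\in[n^{1/8},2\sqrt n]$ be an integer. There are $q\le n/2$, a map $g=(g_H)_{H\subseteq\Z}$ with $g_H:\Z^q\to[0,1]$, and an event $\Omega$ determined by $i_1,\dots,i_q$, with the following properties.
\begin{itemize}
\item[a)] Each vector $g(x)$ has at most one nonzero coordinate.
\item[b)] If $x'$ is obtained from $x$ by changing some occurrences of a value $z$ to a value $z'$, then $|g_H(x)-g_H(x')|\le2/u$ for all $H$.
\item[c)] $\PP(\Omega)\le e^{-u}$, and outside $\Omega$ we have $g(z_{i_1},\dots,z_{i_q})=0$ for every $S\in\Z^n$.
\item[d)] For every regular $S$, with $\PP$-probability at least $e^{-Cu}$, some $H$ that is bad for $S$ has $g_H(z_{i_1},\dots,z_{i_q})=1$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $k=16u$, $q_0=\lceil4\sqrt{un}\rceil$ and $q=2q_0+\lfloor n/4\rfloor$. For large $n$ we have $k\le q_0\le n/12$, and hence $q\le n/2$. By the Gilbert--Varshamov bound, there is a code $\mathcal C\subseteq\{0,1\}^k$ with minimum distance at least $k/4=4u$ and size at least $e^{k/8}=e^{2u}$.

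Draw an independent seed $\omega^\chi$ for each $\chi\in\mathcal C$. Consider a regular $S$ and a subset $X\subseteq S$ with $|X|\ge n/10$. By Lemma~\ref{lem:race} c), the statement
\begin{equation}\label{eq:cover}
\mar_H(X,\omega^\chi)\ge u\quad\text{for some $\chi\in\mathcal C$ and some $H$ bad for $S$}
\end{equation}
fails with probability at most $\exp(-(e^2/3)^u/2)$. There are at most $(2N)^n$ such pairs $(S,X)$, and $u\ge n^{1/8}$. By a union bound, we can fix the seeds so that \eqref{eq:cover} holds for all of them.

For $x\in\Z^q$, define
\begin{align*}
X(x)&=\{x_t:2q_0<t\le q\},\\
Y_\chi(x)&=\{x_t:t\le k,\ x_t\equiv\chi_t\ (\mathrm{mod}\ 2)\}\cup\{x_t:k<t\le2q_0\},\\
d_\chi(x)&=2q_0-|Y_\chi(x)|\ge0,\\
g_H(x)&=\frac1u\max_{\chi\in\mathcal C}\big(\min\{u-d_\chi(x),\ \mar_H(X(x),\omega^\chi)\}\big)_+.
\end{align*}

a) The number $d_\chi(x)$ is at least the number of $t\le k$ at which the parity of $x_t$ differs from $\chi_t$. So at most one codeword has $d_\chi(x)<u$. Now apply Lemma~\ref{lem:race} a).

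b) Each of the sets $X(x)$ and $Y_\chi(x)$ can lose only $z$ and gain only $z'$. So $d_\chi$ changes by at most $1$, and each margin changes by at most $2$.

c) Let $\Omega$ be the event that $i_1,\dots,i_{2q_0}$ take more than $2q_0-u$ distinct values. Outside $\Omega$, every $d_\chi$ is at least $u$ for every dataset, so $g=0$. On $\Omega$, the first $q_0$ indices take at least $q_0/2$ distinct values, and fewer than $u$ of the next $q_0$ indices hit one of these values. Given such first indices, the number of hits is binomial with mean at least $q_0^2/(2n)\ge8u$. By Chernoff's bound, it falls below half its mean with probability at most $e^{-u}$.

d) Let $x=(z_{i_1},\dots,z_{i_q})$. Among the last $\lfloor n/4\rfloor$ indices, the expected number of repeats is at most $\lfloor n/4\rfloor/8$. By Markov's inequality, $|X(x)|\ge n/10$ with probability at least $3/4$. Condition on such indices, and take $\chi$ and $H$ from \eqref{eq:cover}. If the first $2q_0$ values are distinct and the first $k$ have the parities $\chi$, then $d_\chi(x)=0$ and $g_H(x)=1$. Each of the first $k$ steps has at least $n/3-k\ge n/4$ admissible indices. So the conditional probability is at least
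\[
4^{-k}\prod_{t<2q_0}(1-t/n)\ge4^{-k}e^{-4q_0^2/n}\ge e^{-Cu}.\qedhere
\]
\end{proof}

\subsection*{Stochastic Gradient Descent Ascent}
We make SGDA record its first $q$ examples at a polynomially small scale, write down a small multiple of $g$, and then amplify it. The following lemma prescribes the gradients for the first two stages.

\begin{lemma}\label{lem:bump}
There is a universal $c_0\in(0,1]$ with the following property. Let $r>0$, and let $F_j$ be finitely many affine subspaces of a Euclidean space, at pairwise distance at least $2r$. Let $\mathbf g_j$ be vectors of norm at most $1$ with $\langle\mathbf g_j,\bw\rangle=0$ for $\bw\in F_j$. Then there is a smooth function $h$ such that
\begin{itemize}
\item $|h|\le r^2$, $\|\nabla h\|\le r$ and $\|\nabla^2h\|_{\mathrm{op}}\le1$ everywhere;
\item $\nabla h=c_0r\,\mathbf g_j$ on $F_j$;
\item $h$ and $\nabla h$ vanish at points whose distance from every $F_j$ is at least $r$.
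\end{itemize}
\end{lemma}
\begin{proof}
Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1/2,\infty)$. Set
\[
h(\bw)=c_0r\sum_j\psi\big(\operatorname{dist}(\bw,F_j)^2/r^2\big)\langle\mathbf g_j,\bw\rangle.
\]
The summands have disjoint supports, and $|\langle\mathbf g_j,\bw\rangle|\le r$ on the $j$-th support. There, the squared distance is a quadratic function whose gradient has norm at most $2r$ and whose Hessian has norm at most $2$. The cutoff factor thus has gradient $O(1/r)$ and Hessian $O(1/r^2)$. The product rule gives the bounds for small enough $c_0$. The other properties follow from the formula.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sgda}]
Take $q$, $g$ and $\Omega$ from Lemma~\ref{lem:g} with $u=\lceil\eta^{-1/2}\rceil$.

\emph{Step 1: the loss.} Write $\bw=(\tau,\mathbf m,\mathbf a)$, with a clock $\tau\in\mathbb R$ and a memory $\mathbf m\in\mathbb R^{[q]\times\Z}$. The vectors $\mathbf a$ and $\bv$ are indexed by the subsets of $\Z$. The balls $\mathcal W,\mathcal V$ are centered at the origin. Initially $\tau=1$ and all other coordinates are zero. Put
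\[
\mu=\frac1{2\eta T}\le\frac12,\qquad\kappa=1-\eta\mu=1-\frac1{2T},\qquad r_1=\frac1{8T},\qquad r_2=\frac{c_0r_1}{16T}.
\]
Since $\kappa^T\ge1/2$, the numbers $1,\kappa,\dots,\kappa^T$ are at least $2r_1$ apart.

For $z\in\Z$, let $h_z$ be the function of Lemma~\ref{lem:bump} with radius $r_1$, subspaces $\{\tau=\kappa^{t-1},\ m_{t,z}=0\}$ and vectors $(0,\mathbf e_{t,z},0)$, for $t\le q$. Next, the points
\[
\mathbf p_x=\Big(\kappa^q,\ 4r_2\sum_{t\le q}\kappa^{q-t}\mathbf e_{t,x_t},\ 0\Big),\qquad x\in\Z^q,
\]
are at least $2r_2$ apart. Let $h_*$ be the function of Lemma~\ref{lem:bump} with radius $r_2$, subspaces $\{\mathbf p_x\}$ and vectors $(0,0,g(x))$.

Let $\sigma_H(z)=2\,\I[z\notin H]-1$. For a number $\epsilon_*\in(0,1]$ chosen below, define
\[
\ell(\bw,\bv;z,\tilde z)=6+\sum_H\sigma_H(z)a_Hv_H+\frac\mu2\Big(\|\bw\|^2-\|\bv\|^2-h_z(\bw)-\epsilon_*h_*(\bw)\Big).
\]
The Hessian in $\bw$ lies between $0$ and $2\mu I$, the Hessian in $\bv$ is $-\mu I$, and the mixed block has norm $1$. So $\ell$ is convex-concave and $2$-smooth. On $\mathcal W\times\mathcal V$, its partial gradients have norm at most $2+3\mu\le4$, and $|\ell-6|\le4+3\mu\le6$.

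\emph{Step 2: the trajectory.} Fix any $S\in\Z^n$ and any $\phi$, and let $x=(z_{i_1},\dots,z_{i_q})$. We verify by induction that the clock equals $\kappa^{t-1}$ before step $t$, and that the steps act as follows. In each case the gradients of $h_z$ and $h_*$ have no clock component, so the clock is multiplied by $\kappa$.
\begin{itemize}
\item For $t\le q$, we have $\mathbf a=\bv=0$ and $m_{t,x_t}=0$, and $\nabla h_*=0$ because of the clock. The update is $\mathbf m\leftarrow\kappa\mathbf m+4r_2\mathbf e_{t,x_t}$, since $\eta\mu c_0r_1/2=4r_2$. Hence $\bw_{q+1}=\mathbf p_x$.
\item For $t=q+1$, we have $\nabla h_z=0$ and $\nabla h_*=c_0r_2(0,0,g(x))$. After this step,
\[
\mathbf a=\frac{\epsilon_*c_0r_2}{4T}g(x)=\frac{\epsilon_*c_0^2}{512T^3}g(x),\qquad\bv=0.
\]
\item For $t\ge q+2$, both $\nabla h_z$ and $\nabla h_*$ vanish. The complex number $a_H+\mathrm iv_H$ is multiplied by $\kappa+\mathrm i\eta\sigma_H(z_{i_t})$.
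\end{itemize}
From step $q+1$ on, the memory is simply multiplied by $\kappa$.

Write $\kappa\pm\mathrm i\eta=\Gamma e^{\pm\mathrm i\vartheta}$, where $\Gamma>0$ and $\vartheta\in[\eta/2,2\eta]$. The last stage has $J=T-q-1\ge T/3$ steps, and
\[
\Gamma^J\ge\kappa^J(1+\eta^2)^{J/2}\ge\tfrac12e^{\eta^2T/12}\ge\tfrac12T^{10/3}.
\]
For $n\ge n_0$ we may therefore set $\epsilon_*=512T^3/(c_0^2\Gamma^J)\le1$. The last iterate then satisfies
\[
a_H+\mathrm iv_H=g_H(x)e^{\mathrm i\Theta_H},\qquad\Theta_H=\vartheta\sum_{t=q+2}^T\sigma_H(z_{i_t}).
\]
Since $\Gamma>1$, we have $\|\mathbf a\|^2+\|\bv\|^2\le1$ at all times. Also $|\tau|\le1$ and $\|\mathbf m\|\le4r_2\sqrt q\le1$. So the iterates stay in $\mathcal W\times\mathcal V$.

At the last iterate, $h_*$ and every $h_z$ vanish, and $\tau$ and $\|\mathbf m\|$ do not depend on $(S,\phi)$. Up to an additive constant, the loss of the output is thus
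\begin{equation}\label{eq:final}
\frac12\sum_Hg_H(x)^2\big(\sigma_H(z)\sin2\Theta_H+\mu\cos2\Theta_H\big).
\end{equation}

\emph{Step 3: stability.} Let $\nu_i=|\{t\le T:i_t=i\}|$. Replacing $z_i$ changes each $g_H(x)$ by at most $2/u$, by Lemma~\ref{lem:g} b), and each $\Theta_H$ by at most $4\eta\nu_i$. At most two sets $H$ contribute to \eqref{eq:final} in the two runs, and none does outside $\Omega$. Hence
\[
\beta_\phi\lesssim\I[\phi\in\Omega]\,\big(1/u+\eta\max_i\nu_i\big).
\]
Let $y\ge\log n$. If $y\le u$, then $\PP(\beta_\phi>0)\le e^{-u}\le e^{-y}$. If $y>u$, then $1/u\le\eta u\le\eta y$. Moreover $\E e^{\nu_i}\le e^{2T/n}$, so
\[
\PP\big(\max_i\nu_i>2T/n+2y\big)\le ne^{-2y}\le e^{-y}.
\]
In both cases $\PP(\beta_\phi>C\eta T/n+C\eta y)\le e^{-y}$. This proves 1).

\emph{Step 4: the gap.} Let $S$ be regular. By \eqref{eq:final},
\[
G=\sum_Hg_H(x)^2\Delta(S,H)\sin2\Theta_H.
\]
Condition on indices $i_1,\dots,i_q$ as in Lemma~\ref{lem:g} d), so that $g_H(x)=1$ for a bad set $H$. The signs in $\Theta_H$ are then i.i.d., and each equals $-1$ with probability $f=|H\cap S|/n\in[1/5,4/5]$. For $j\in\{2,4\}$ and $n\ge n_0$,
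\[
|\E e^{\mathrm ij\Theta_H}|=\big(1-4f(1-f)\sin^2(j\vartheta)\big)^{J/2}\le e^{-c\eta^2T}\le1/30.
\]
So $W=\sin2\Theta_H$ satisfies $\E[W^2+W]\ge\frac12-\frac1{60}-\frac1{30}=0.45$. Since $W^2+W\le\frac5{16}+2\,\I[W>\frac14]$, we have $W>1/4$ with conditional probability at least $1/16$.

We have found an event $E\subseteq\Omega$ with $\PP(E)\ge e^{-Cu}$ on which $G\ge1/400$. Outside $\Omega$ we have $G=0$. As $u\asymp\eta^{-1/2}$, Lemma~\ref{lem:mix} provides both posteriors in 2).
\end{proof}

\subsection*{Sequence Stability}
\begin{proof}[Proof of Theorem~\ref{thm:repair}, 1)]
Let $k=\lceil2T/n+\log n\rceil$. Call step $t$ \emph{late} if $i_t$ occurs at least $k$ times among $i_1,\dots,i_{t-1}$, or $j_t$ occurs at least $k$ times among $j_1,\dots,j_{t-1}$. Let $Z(\phi)$ be the number of late steps.

Define an auxiliary algorithm that replaces $\zeta_t$ by one fixed pair at every late step, and then applies $F$. Each example enters at most $2k$ of the remaining steps. So this algorithm is $(\rho_0+2\rho k)$-stable for every $\phi$. By Theorem~\ref{thm:general} with a constant profile, its gap $G'$ satisfies
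\[
\E_\Q|G'|\lesssim(\rho_0+\rho k)p+M\sqrt{p/n}
\]
with probability at least $1-\delta$, for all admissible $K$ and $\Q$. Also $|G-G'|\le2(\rho_0+\rho Z)$.

It remains to bound $\E_\Q Z$. We have $Z\le Z_1+Z_2$, where $Z_1=\sum_i(\nu_i-k)_+$, $\nu_i=|\{t:i_t=i\}|$, and $Z_2$ is the same sum for the second indices. Multinomial counts are negatively associated \citep{dr}, so
\[
\E_\PP e^{Z_1}\le\prod_i\big(1+e^{-k}\E e^{\nu_i}\big)\le(1+1/n)^n\le e.
\]
The same bound holds for $Z_2$, and the Cauchy--Schwarz inequality gives $\E_\PP e^{Z/2}\le e$. By \eqref{eq:dv}, $\E_\Q Z\le2(K+1)$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:repair}, 2)]
Apply Lemma~\ref{lem:g} with $u=\lceil2/\rho\rceil$, and use the loss \eqref{eq:linloss}. Let $x$ list the first components of $\zeta_1,\dots,\zeta_q$, and set $F(\zeta)_z=\max_{H\not\ni z}g_H(x)$. Changing one entry at a time in Lemma~\ref{lem:g} b) verifies Assumption~\ref{ass:seq}. For regular $S$, the gap is zero outside $\Omega$, and is at least $1/100$ on the event of Lemma~\ref{lem:g} d). Lemma~\ref{lem:mix} gives the result.
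\end{proof}

\small
\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}
\bibitem[Bousquet and Elisseeff(2002)]{be} Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. \emph{JMLR}, 2:499--526.
\bibitem[Bousquet et~al.(2020)]{bkz} Bousquet, O., Klochkov, Y., and Zhivotovskiy, N. (2020). Sharper bounds for uniformly stable algorithms. \emph{COLT}.
\bibitem[Burla and Livni(2026)]{bl} Burla, T. and Livni, R. (2026). All ERMs can fail in stochastic convex optimization: Lower bounds in linear dimension. arXiv:2602.08350.
\bibitem[Dewasurendra(2026)]{dew} Dewasurendra, P. (2026). The sharp tail of uniform stability. arXiv:2608.24098.
\bibitem[Dubhashi and Ranjan(1998)]{dr} Dubhashi, D. and Ranjan, D. (1998). Balls and bins: A study in negative dependence. \emph{Random Structures \& Algorithms}, 13(2):99--124.
\bibitem[Dwork and Lei(2009)]{dl} Dwork, C. and Lei, J. (2009). Differential privacy and robust statistics. \emph{STOC}.
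\bibitem[Farnia and Ozdaglar(2021)]{fo} Farnia, F. and Ozdaglar, A. (2021). Train simultaneously, generalize better: Stability of gradient-based minimax learners. \emph{ICML}.
\bibitem[Feldman and Vondr\'ak(2019)]{fv} Feldman, V. and Vondr\'ak, J. (2019). High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. \emph{COLT}.
\bibitem[Hardt et~al.(2016)]{hrs} Hardt, M., Recht, B., and Singer, Y. (2016). Train faster, generalize better: Stability of stochastic gradient descent. \emph{ICML}.
\bibitem[Hoeffding(1963)]{hoeffding} Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{JASA}, 58:13--30.
\bibitem[Lei et~al.(2020)]{lei20} Lei, Y., Ledent, A., and Kloft, M. (2020). Sharper generalization bounds for pairwise learning. \emph{NeurIPS}.
\bibitem[Lei et~al.(2021)]{lei21} Lei, Y., Yang, Z., Yang, T., and Ying, Y. (2021). Stability and generalization of stochastic gradient methods for minimax problems. \emph{ICML}.
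\bibitem[London(2017)]{london} London, B. (2017). A PAC-Bayesian analysis of randomized learning with application to stochastic gradient descent. \emph{NeurIPS}.
\bibitem[McSherry and Talwar(2007)]{mt} McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. \emph{FOCS}.
\bibitem[Montgomery-Smith(1990)]{ms} Montgomery-Smith, S. J. (1990). The distribution of Rademacher sums. \emph{Proc. Amer. Math. Soc.}, 109(2):517--522.
\bibitem[Nguyen-Cung and Nguyen(2026)]{ncn} Nguyen-Cung, T. and Nguyen, B. T. (2026). Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870.
\bibitem[Schliserman et~al.(2024)]{ssk} Schliserman, M., Sherman, U., and Koren, T. (2024). The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. arXiv preprint.
\bibitem[Zhao and Zhang(2015)]{zhao} Zhao, P. and Zhang, T. (2015). Stochastic optimization with importance sampling for regularized loss minimization. \emph{ICML}.
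\bibitem[Zhou et~al.(2023)]{zhou23} Zhou, S., Lei, Y., and Kab\'an, A. (2023). Toward better PAC-Bayes bounds for uniformly stable algorithms. \emph{NeurIPS}.
\bibitem[Zhou et~al.(2025a)]{zhou25} Zhou, S., Lei, Y., and Kab\'an, A. (2025a). Randomized pairwise learning with adaptive sampling: A PAC-Bayes analysis. arXiv:2504.02957.
\bibitem[Zhou et~al.(2025b)]{zhou25j} Zhou, S., Lei, Y., and Kab\'an, A. (2025b). PAC-Bayes guarantees for data-adaptive pairwise learning. \emph{Entropy}, 27:845.
\end{thebibliography}

\end{document}
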